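# Polynomial Lower Bounds for (Near-Euclidean) Metric Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of an $n$-point metric is a bitstring from which every distance can be recovered up to a given distortion. Indyk and Wagner showed that Euclidean metrics of polynomial spread can be sketched with $O(\log n)$ bits per point, at any fixed distortion above $1$. By Kwapień's theorem, the same bound holds, at some constant distortion, in every Banach space of type $2$ and cotype $2$.

We show that neither exponent can be relaxed. In particular, we construct a uniformly convex space of type $2$, and of cotype $q$ for every $q>2$, in which every constant distortion $D$ requires $n^{\delta}$ bits per point, for some $\delta=\delta(D)>0$ and all large $n$. For each $K>1$ we also construct a norm within a factor $K$ of the Euclidean norm for which the cost jumps exactly at distortion $K$. It is logarithmic per point above $K$ and polynomial below it.

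## 1 Introduction

How many bits does it take to store the distances between $n$ points, up to a constant factor? Assume that the spread, the ratio of the largest distance to the smallest, is polynomial in $n$. For general metrics, a large constant distortion $D$ costs $n^{1+\Theta(1/D)}$ bits [ADD+93, Mat96, TZ05]. For Euclidean metrics, Indyk and Wagner [IW17] showed that $O(n\log n)$ bits suffice at any fixed distortion above $1$.

It is natural to ask which geometric property accounts for this gap. Hard instances for general metrics live in $\ell_\infty$, so one may hope that spaces that are far from containing $\ell_\infty$ admit sketches of nearly linear size. Uniformly convex spaces are the obvious candidates, and the classical examples support this hope. For fixed $1<p<\infty$, every $n$-point subset of $L_p$ embeds into $\ell_p^d$ with $d=n^{o(1)}$, at any fixed distortion above $1$ [OAI26]. The $d$-dimensional sketch of [IW17] then uses $n^{1+o(1)}$ bits. To our knowledge, no uniformly convex space was known to require more than $O(n\log n)$ bits at every constant distortion.

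**Our results.** We show that the hope fails, even for spaces that are almost Hilbertian in terms of type and cotype. We construct a uniformly convex space $X$ of type $2$, and of cotype $q$ for all $q>2$, with the following property. For every constant $D$ there is $\delta>0$ such that, for all large $n$, sketching $n$-point subsets of $X$ with distortion $D$ requires $n^{1+\delta}$ bits. Together with a companion example of cotype $2$, this gives a dichotomy: type $p$ and cotype $q$ guarantee nearly linear sketches of constant distortion if and only if $p=q=2$.

These results come from a sharp statement about equivalent norms. If a norm is within a factor $K$ of the Euclidean norm, one can ignore it and sketch the Euclidean distances. This achieves any fixed distortion above $K$ with $O(\log n)$ bits per point. We show that for every $K>1$ there is such a norm for which *any* distortion below $K$ costs polynomially many bits per point.

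The norms are built for this purpose, but each is fixed in advance and known to both algorithms. The bounds already hold in dimension $d=n$. Our exponent $\delta$ is very small, and we do not determine its optimal value. By the upper bound for general metrics, it must tend to $0$ as $D$ grows.

**Related Work.** The journal version [IW22] of [IW17] gives tight bounds for $\ell_p$ metrics with $1\le p\le2$. The classical polynomial lower bounds at large distortion count the subgraphs of a dense graph of high girth [Mat96, TZ05]. That argument gives no control over the geometry of a normed space containing the resulting metrics.

Sketching of general norms has mostly been studied in the two-party model, where each point is encoded separately [AKR18]. As pointed out in [IW17], lower bounds in such models do not apply to an encoder that sees the whole point set.

**Our techniques.** Suppose that a point set in the Hamming cube has many pairs whose *difference sets*, the sets of coordinates on which the two points disagree, are nearly disjoint. Then a change of norm can stretch any chosen subfamily of these pairs and leave the others intact, so a sketch must spend a bit on each pair.

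The main task is to find $n^{1+\delta}$ such pairs among $n$ points, with relative overlaps below any given $\beta>0$. For $\beta=1/2$ the standard basis works. For small $\beta$ the pairs must form a dense graph of high girth, since around a cycle every coordinate flips an even number of times.

We start from an algebraic graph of high girth and pass to a covering graph, whose vertices record the parities with which a walk has crossed certain sparse sets of edges, called *tests*. Recording every edge separately gives the homology covers of Arzhantseva, Guentner and Špakula [AGS12] and Ostrovskii [Ost12], which have exponential size. Using affine subspaces as tests, as in the short code [BGH+15], gives quasipolynomial size.

To reach polynomial size, we define the graph over a ring of functions on a curve. Evaluating at $O(\log n)$ points of the curve maps it to a graph of constant size, and we run the tests there. Checking algebraic identities at a random point of a curve is a familiar idea (see, e.g., [Rub18]). Goh and Hatami recently used algebraic integers in a related way for point-line incidences (see [AT26]).

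Our tests have low degree over $\mathbb F_2$, but high degree over the field $\mathbb F_Q$ of the curve. Randriambololona [Ran13] handled this for quadratic tests by shifting powers of the Frobenius map. We use the same device. For higher degrees it requires a code of constant rate whose products of degree close to $Q$ still have good distance, whereas the usual Riemann–Roch construction stops near $\sqrt Q$. We obtain such a code from Drinfeld modules of high rank. The curves are of the kind studied in [BBGS15, Gek19], and we supply the required functions by restriction from a higher-dimensional variety. Good codes from other higher-dimensional modular varieties appear in [Mae26].

## 2 Preliminaries and Formal Statements

We use the model of [IW17]. A *$b$-bit sketching scheme with distortion $D$*, for a family of metrics on $[n]=\{1,\dots,n\}$, consists of two algorithms.

- The summary algorithm, which may be randomized, maps a metric in the family to $b$ bits.
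- The estimation algorithm receives these bits and two labels. After a successful summary, its answer for every pair lies between the true distance and $D$ times that distance.

For a normed space $X$, let $b_D(X,n)$ be the least such $b$ for the metrics of spread at most $n^2$ induced by $n$ distinct points of $X$. Running times are unrestricted, and logarithms are in base $2$. By [IW17],

$$b_D(\ell_2,n)=O(n\log n)\quad\text{for every fixed } D>1, \tag{1}$$

and the same holds for any polynomial bound on the spread.

A space has *type $p$* if $\mathbb E\|\sum_j\pm v_j\|\le C(\sum_j\|v_j\|^p)^{1/p}$ for some $C$ and all finite sequences $(v_j)$, where the signs are independent and uniform. It has *cotype $q$* if $(\sum_j\|v_j\|^q)^{1/q}\le C\,\mathbb E\|\sum_j\pm v_j\|$.

A norm on a coordinate space is a *lattice norm* if $|u|\le|v|$ coordinatewise implies $\|u\|\le\|v\|$. It is *$p$-convex*, respectively *$q$-concave*, with constant $C$ if

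$$\Big\|\big(\textstyle\sum_j|v_j|^p\big)^{1/p}\Big\|\le C\big(\textstyle\sum_j\|v_j\|^p\big)^{1/p},\quad\text{respectively}\quad\big(\textstyle\sum_j\|v_j\|^q\big)^{1/q}\le C\,\Big\|\big(\textstyle\sum_j|v_j|^q\big)^{1/q}\Big\|.$$

The $q$-concavity constant is nonincreasing in $q$. For $1<p\le2\le q<\infty$, a $p$-convex and $q$-concave lattice has type $p$ and cotype $q$ [LT79, §§1.d, 1.f].

Our main theorem concerns norms within a constant factor of $\ell_p$.

**Theorem 2.1.** *Fix $1\le p<q<\infty$ and $K>1$. There are $\delta>0$ and $d_0$ such that for every $d\ge d_0$ there is a space $Y=(\mathbb R^d,\|\cdot\|)$ with the following properties.*

1. *The norm is a lattice norm, and is $p$-convex and $q$-concave with constant $1$.*
2. *$\|v\|_p\le\|v\|\le K\|v\|_p$ for all $v$.*
3. *$b_D(Y,n)\ge n\,d^{\delta}$ for all $1\le D<K$ and all $n\ge d$.*

Taking $p=2$ gives an exact threshold.

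**Theorem 2.2 (equivalent norms).** *For every $K>1$ there are $\delta>0$ and a space $Y=(\ell_2,\|\cdot\|)$ with $\|v\|_2\le\|v\|\le K\|v\|_2$, such that for all large $n$,*

$$b_D(Y,n)\ge n^{1+\delta}\ \text{ for every } D<K,\qquad b_D(Y,n)=O(n\log n)\ \text{ for every fixed } D>K.$$

Letting $K$ grow and $q$ tend to $2$ gives one space that is hard at all distortions.

**Theorem 2.3 (every constant distortion).** *There is a uniformly convex Banach sequence lattice $X$, of type $2$ and of cotype $q$ for every $q>2$, with the following property. Let $X_d$ be the span of its first $d$ coordinates. For every $D\ge1$ there is $\delta>0$ such that $b_D(X_d,n)\ge n\,d^\delta$ for all large $d$ and all $n\ge d$. In particular, $b_D(X,n)\ge n^{1+\delta}$ for all large $n$.*

**Corollary 2.4 (type and cotype).** *Let $1\le p\le2\le q<\infty$.*

- *If $p=q=2$, every Banach space $X$ of type $p$ and cotype $q$ has $b_D(X,n)=O(n\log n)$ for some constant $D$.*
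- *Otherwise, some Banach space $X$ of type $p$ and cotype $q$ has $b_D(X,n)\ge n^{1+\Omega_D(1)}$ for every constant $D$.*

All of these rest on the following point sets. For a pair $e=\{x,y\}\subset\{0,1\}^\ell$, write $S_e=\{i:x_i\ne y_i\}$.

**Theorem 2.5 (nearly disjoint differences).** *For every $0<\beta<1$ there is $C$ with the following property. For every integer $h\ge1$ there are $\ell\le Ch$, a nonempty set $Z\subset\{0,1\}^\ell$, and a set $E$ of at least $2^h|Z|$ pairs of distinct points of $Z$, such that*

$$|S_e\cap S_f|\le\beta|S_e|\quad\text{for all distinct } e,f\in E.$$

Note that $|E|\ge|Z|^{1+1/C}$. We prove Theorem 2.5 in Section 3, define the norms in Section 4, and derive the other statements in Section 5.

## 3 The Point Set

We need two tools. The first is proved in Appendix A.

**Lemma 3.1.** *Let $m\ge3$, $\mathbb F=\mathbb F_{2^m}$ and $k=2m+2$. There is $C_m$ such that for every $h\ge1$ there exist*

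- *a commutative $\mathbb F$-algebra $B$, with an increasing family of subspaces $(B_a)_{a\ge0}$ such that $1\in B_0$ and $B_aB_{a'}\subset B_{a+a'}$, and*
- *a set $\mathcal P$ of $N$ algebra homomorphisms $B\to\mathbb F$, written $f\mapsto f(P)$, where $1\le N\le C_mh$,*

*with the following two properties.*

1. *$\dim B_k\ge h$.*
2. *A nonzero $f\in B_a$ vanishes at no more than $aN/(2^{m-1}-1)$ points $P\in\mathcal P$.*

The second tool concerns Reed–Muller codes. For $0\le w<\nu$, call a set $W\subset\mathbb F_2^\nu$ *$w$-null* if every polynomial of degree at most $w$ sums to zero over $W$. Equivalently, the indicator of $W$ has degree at most $\nu-w-1$.

**Fact 3.2.**

1. *A nonempty $w$-null set has at least $2^{w+1}$ elements* [MS77, Ch. 13].
2. *There is an absolute constant $\epsilon_1>0$ with the following property. Suppose $|W\triangle W'|\ge r$ for every $w$-null set $W'$. Then a uniformly random affine subspace of codimension $w$ meets $W$ in an odd number of points with probability at least $\min\{r2^{-w-1},\epsilon_1\}$* [BKS+10, Theorem 1, with degree $\nu-w-1$].

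**Parameters.** Given $\beta$, fix a power of two $t\ge\max\{128,\,16/\beta,\,1/\epsilon_1\}$, and set

$$w=4\log t,\qquad \epsilon=2^{-w}=t^{-4},\qquad r=2^{w/2}=t^2 .$$

Then fix $m\ge3$ so large that, with $k=2m+2$,

$$a^*:=wrk\,2^{m-m/w}\le\epsilon\,(2^{m-1}-1).$$

Apply Lemma 3.1 with this $m$ and the given $h$. By our choice of $m$,

$$\text{a nonzero element of } B_{a^*}\text{ vanishes on at most an $\epsilon$ fraction of }\mathcal P. \tag{2}$$

Note that $rk\le a^*$. Throughout this section, implied constants depend only on $\beta$.

### 3.1 Building the Graph

Consider the words of length at most $r$ in two letters $\mathsf a,\mathsf b$ in which the letters alternate. There are $2r$ nonempty such words. For a commutative ring $R$ of characteristic $2$, take their formal $R$-linear combinations, including the empty word $1$. Multiply words by concatenation, declaring the product to be zero if it is too long or does not alternate.

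Let $\Gamma(R)$ be the group of combinations $\gamma=1+\sum_\omega\gamma_\omega\omega$ with constant term $1$. Define

$$\pi_{\mathsf a}(\gamma)=\gamma\,(1+\gamma_{\mathsf a}\mathsf a),\qquad\pi_{\mathsf b}(\gamma)=\gamma\,(1+\gamma_{\mathsf b}\mathsf b).$$

The elements $1+x\mathsf a$, for $x\in R$, form a subgroup, and $\pi_{\mathsf a}(\gamma)$ is the unique member of the coset of $\gamma$ whose $\mathsf a$-coefficient is zero. Thus $\pi_{\mathsf a}(\gamma)=\pi_{\mathsf a}(\gamma')$ if and only if $\gamma'=\gamma(1+x\mathsf a)$ for some $x$. The same holds for $\mathsf b$.

Let $G(R)$ be the bipartite graph with *edge set* $\Gamma(R)$, in which $\gamma$ joins the left vertex $\pi_{\mathsf a}(\gamma)$ to the right vertex $\pi_{\mathsf b}(\gamma)$.

**Claim 3.3.** *$G(\mathbb F)$ has no cycle of length at most $r$.*

*Proof.* Comparing consecutive edges on a cycle of length $i$ gives an identity $(1+x_1\mathsf a)(1+x_2\mathsf b)\cdots(1+x_i\mathsf b)=1$ with all $x_j\neq0$. If $i\le r$, the word $\mathsf{ab}\cdots\mathsf b$ of length $i$ has coefficient $x_1\cdots x_i\ne0$ on the left, a contradiction. ∎

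Our base graph $H_0$ is the subgraph of $G(B)$ formed by the edges

$$\Gamma^*=\{\gamma\in\Gamma(B):\gamma_\omega\in B_{k|\omega|}\text{ for all }\omega\}$$

and their endpoints. By (2), an element of $B_{rk}$ is determined by its values on $\mathcal P$. Hence $|\Gamma^*|\le|\mathbb F|^{2rN}=2^{O(h)}$.

The set $\Gamma^*$ is closed under multiplication, and contains $1+x\mathsf a$ and $1+x\mathsf b$ for all $x\in B_k$. So every vertex of $H_0$ has degree at least $|B_k|\ge2^{h+1}$.

Evaluating all coefficients at $P\in\mathcal P$ gives a graph homomorphism $H_0\to G(\mathbb F)$, written $\gamma\mapsto\gamma(P)$.

### 3.2 Tests

Identify $\Gamma(\mathbb F)$ with $\mathbb F^{2r}\cong\mathbb F_2^{\nu}$ through its coefficients, where $\nu=2rm$. In these coordinates, $\pi_{\mathsf a}$ and $\pi_{\mathsf b}$ have degree at most $2$ over $\mathbb F_2$.

A *test* is a pair $(P,A)$, where $P\in\mathcal P$ and $A\subset\mathbb F_2^\nu$ is an affine subspace of codimension $w$. The set $\mathcal T$ of all tests has size $O(h)$. The *signature* of an edge $\gamma\in\Gamma^*$ is the vector $\sigma(\gamma)\in\mathbb F_2^{\mathcal T}$ defined by

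$$\sigma(\gamma)_{(P,A)}=1\iff\gamma(P)\in A .$$

For $c\subset\Gamma^*$, put $\sigma(c)=\sum_{\gamma\in c}\sigma(\gamma)$. The *weight* of a vector in $\mathbb F_2^{\mathcal T}$ is its fraction of nonzero coordinates.

**Claim 3.4.** *Every $\sigma(\gamma)$ has weight $\epsilon$. For $\gamma\ne\gamma'$, the vectors $\sigma(\gamma)$ and $\sigma(\gamma')$ are both nonzero on at most a $2\epsilon^2$ fraction of the tests.*

*Proof.* A random $A$ contains a given point with probability $\epsilon$, and two given distinct points with probability at most $\epsilon^2$. By (2), $\gamma(P)=\gamma'(P)$ for at most an $\epsilon$ fraction of the points $P$. ∎

Call a set of edges *even* if every vertex has even degree in it. The next lemma says that an even set is either invisible to the tests or much more visible than a single edge.

**Lemma 3.5.** *If $c\subset\Gamma^*$ is even and $\sigma(c)\ne0$, then $\sigma(c)$ has weight at least $1/(4t^2)$.*

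*Proof.* Let $c_P\subset\Gamma(\mathbb F)$ consist of the elements that equal $\gamma(P)$ for an odd number of $\gamma\in c$. Then $c_P$ is even in $G(\mathbb F)$, and $\sigma(c)_{(P,A)}=|c_P\cap A|\bmod2$.

Call $P$ *active* if $c_P$ is not $w$-null. The indicator of $A$ has degree $w$ and $\sigma(c)\neq0$, so some point $P_0$ is active.

*Most points are active.* Every $\mathbb F_2$-linear map $\mathbb F^{2r}\to\mathbb F$ is an $\mathbb F$-linear combination of the maps $y\mapsto y_\omega^{2^i}$, for $0\le i<m$, which are themselves $\mathbb F_2$-linear. Hence $P$ is active if and only if some monomial

$$\mu(y)=y_{\omega_1}^{2^{i_1}}\cdots y_{\omega_j}^{2^{i_j}},\qquad 0\le j\le w,$$

has a nonzero sum over $c_P$. Fix such a monomial for $P_0$.

Squaring the sum keeps it nonzero, and shifts all of $i_1,\dots,i_j$ by one modulo $m$. Among at most $w$ residues modulo $m$, some cyclic gap has length at least $m/w$. After a suitable shift, we may therefore assume $0\le i_1,\dots,i_j\le m-m/w$.

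Now $f=\sum_{\gamma\in c}\mu(\gamma)$ lies in $B_{a^*}$, and $f(P)=\sum_{y\in c_P}\mu(y)$ for every $P$. Since $f(P_0)\ne0$, (2) shows that at least half of all points are active.

*Active points are far from null.* Let $P$ be active. Suppose that $Y=c_P\triangle W'$ has at most $r$ elements, for some $w$-null set $W'$. Then $Y$ is nonempty, and by Claim 3.3 it is a forest in $G(\mathbb F)$. So it has a vertex of degree one, say on the left.

Let $W$ be the set of left vertices of odd degree in $Y$, so that $1\le|W|\le r$. For every polynomial $\rho$ of degree at most $w/2$,

$$\sum_{u\in W}\rho(u)=\sum_{y\in Y}\rho(\pi_{\mathsf a}(y))=\sum_{y\in c_P}\rho(\pi_{\mathsf a}(y))=0 .$$

The second equality holds because $\rho\circ\pi_{\mathsf a}$ has degree at most $w$, and the third because $c_P$ is even. So $W$ is $(w/2)$-null, and Fact 3.2(1) gives $|W|\ge2r$, a contradiction.

By Fact 3.2(2), at each active point at least a $\min\{r\epsilon/2,\epsilon_1\}=1/(2t^2)$ fraction of the tests are nonzero. Averaging over $P$ proves the lemma. ∎

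### 3.3 Lifting the Graph

Form a graph on $V(H_0)\times\mathbb F_2^{\mathcal T}$ as follows. For every $z\in\mathbb F_2^{\mathcal T}$, and every edge $\gamma$ of $H_0$ with left endpoint $u$ and right endpoint $v$, add an edge $(\gamma,z)$ joining $(u,z)$ to $(v,z+\sigma(\gamma))$. Let $H$ be a connected component of this graph. Lifting preserves degrees, so

$$2^h|V(H)|\le|E(H)|\le|\Gamma^*|\,2^{|\mathcal T|}=2^{O(h)}. \tag{3}$$

**Claim 3.6.** *If $(\gamma,z)$ and $(\gamma,z')$ are distinct edges of $H$, then both $z+z'$ and $z+z'+\sigma(\gamma)$ have weight at least $1/(8t^2)$.*

*Proof.* A walk in $H$ from $(u,z)$ to $(u,z')$ projects to a closed walk in $H_0$. The edges that the closed walk uses an odd number of times form an even set $c$, and $\sigma(c)=z+z'\ne0$. Apply Lemma 3.5, and note that $\sigma(\gamma)$ has weight $t^{-4}\le1/(8t^2)$. ∎

### 3.4 The Embedding

Let $s=t^3$, and let $\tau$ be a sequence of $s$ independent uniform tests. Map each vertex $(u,z)$ of $H$ to the standard basis vector of $\{0,1\}^{\mathbb F_2^s}$ indexed by the restriction $z|_\tau$. Call this random map a *block*.

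In a block, the difference set of an edge has size $0$ or $2$. It is nonempty with probability

$$1-(1-\epsilon)^s\ge s\epsilon/2=1/(2t).$$

We claim that the difference sets of two distinct edges $(\gamma,z)$ and $(\gamma',z')$ intersect with probability at most $2/t^2$.

- If $\gamma\ne\gamma'$, then by Claim 3.4 both sets are nonempty with probability at most $2s\epsilon^2+s(s-1)\epsilon^2\le2/t^2$.
- If $\gamma=\gamma'$, the sets intersect only if $z+z'$ or $z+z'+\sigma(\gamma)$ vanishes on $\tau$. By Claim 3.6, this has probability at most $2e^{-t/8}\le2/t^2$.

Concatenate $J$ independent blocks. By Hoeffding's inequality, a union bound and (3), for some $J=O(h)$ there is an outcome with the following two properties. Every edge has a nonempty difference set in at least $J/(4t)$ blocks, and the difference sets of any two distinct edges intersect in at most $4J/t^2$ blocks. For this outcome and all distinct edges $e,f$,

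$$|S_e|\ge\frac{J}{2t},\qquad|S_e\cap S_f|\le\frac{8J}{t^2}\le\frac{16}{t}|S_e|\le\beta|S_e|.$$

Let $Z$ be the image of $V(H)$. It lies in dimension $\ell=2^sJ=O(h)$. The sets $S_e$ are nonempty and distinct, so the edges of $H$ map to distinct pairs of distinct points. By (3) there are at least $2^h|Z|$ such pairs. This proves Theorem 2.5. ∎

## 4 The Norms

Fix $1\le p<q<\infty$ and $K>1$. Put $\rho=q/p$, and define $\beta\in(0,1)$ by $\beta^{1/q-1/p}=K$. Given a family $\mathcal S$ of subsets of $[d]$, let

$$\mathcal W=\Big\{a\in\mathbb R_{>0}^d:\ \sum_ia_i\le1,\ \text{ and }\sum_{i\in S}a_i\le\beta\text{ for all }S\in\mathcal S\Big\},$$

and define

$$\|v\|_{\mathcal S}=\inf_{a\in\mathcal W}\Big(\sum_i|v_i|^qa_i^{1-\rho}\Big)^{1/q}.$$

This is an instance of Calderón's product construction [Cal64]. We verify its properties directly.

**Lemma 4.1.** *$\|\cdot\|_{\mathcal S}$ is a lattice norm, and is $p$-convex and $q$-concave with constant $1$. Moreover:*

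1. *$\|v\|_p\le\|v\|_{\mathcal S}\le K\|v\|_p$ for all $v$.*
2. *If $S\in\mathcal S$, then $\|\mathbf 1_S\|_{\mathcal S}=K|S|^{1/p}$.*
3. *If $|S\cap S'|\le\beta|S|$ for all $S'\in\mathcal S$, then $\|\mathbf 1_S\|_{\mathcal S}=|S|^{1/p}$.*

*Proof.* If $v$ is supported on a set $S$, Hölder's inequality gives

$$\|v\|_p\le\Big(\sum_i|v_i|^qa_i^{1-\rho}\Big)^{1/q}\Big(\sum_{i\in S}a_i\Big)^{1/p-1/q}.$$

This yields the lower bounds in all three items.

For the upper bounds, let $v\ne0$ and take $a_i=\theta|v_i|^p/\|v\|_p^p$. Summing over the support of $v$, this choice gives the value $\theta^{1/q-1/p}\|v\|_p$. The vector $a$ lies in the closure of $\mathcal W$ when $\theta=\beta$, and in the situation of item 3 also when $\theta=1$. Approximating $a$ from within $\mathcal W$ gives the upper bounds.

Next, $\|v\|_{\mathcal S}^q$ is an infimum of linear functions of $|v|^q$. It is therefore superadditive in $|v|^q$, which is $q$-concavity.

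Finally, let $F(y)=\inf_{a\in\mathcal W}\sum_iy_i^\rho a_i^{1-\rho}$ for $y\ge0$. The summands are jointly convex in $(y_i,a_i)$ and $\mathcal W$ is convex, so $F$ is convex. It is also monotone and homogeneous of degree $\rho$. Thus $F^{1/\rho}$ is the gauge of a convex set, and is subadditive. Since $\|v\|^p_{\mathcal S}=F(|v|^p)^{1/\rho}$, this is $p$-convexity. The same formula shows that $\|v\|_{\mathcal S}^p$ is convex in $v$ and monotone in $|v|$, so $\|\cdot\|_{\mathcal S}$ is a lattice norm. ∎

## 5 Lower Bounds

*Proof of Theorem 2.1.* Take $\beta$ as in Section 4, and let $Z\subset\{0,1\}^\ell$ and $E$ be given by Theorem 2.5, for a value of $h$ chosen below. We want a single norm in which every subset of $E$ can be stretched. To this end, we give each subset its own nearly disjoint set of coordinates.

For every $F\subset E$, choose a random word of length $L$ over an alphabet of size $A=\lceil2/\beta\rceil$. By Hoeffding's inequality, for some $L=O(|E|)$ there is an outcome in which any two of the $2^{|E|}$ words agree in at most $\beta L$ positions. Let $T_F\subset[L]\times[A]$ be the graph of the word of $F$. Then $|T_F|=L$, and $|T_F\cap T_{F'}|\le\beta L$ for $F\ne F'$.

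Both $\ell LA$ and $|Z|$ are at most $2^{C'h}$, for a constant $C'=C'(\beta)$. Set $h=\lfloor(\log d)/C'\rfloor$, and regard $[\ell]\times[L]\times[A]$ as a subset of $[d]$. Let $Y$ be $\mathbb R^d$ with the norm $\|\cdot\|_{\mathcal S}$, where

$$\mathcal S=\{S_e\times T_F:\ F\subset E,\ e\in F\}.$$

Lemma 4.1 gives the first two properties in the theorem.

For $F\subset E$, map $z\in Z$ to $z\otimes\mathbf 1_{T_F}\in\{0,1\}^d$. The images of a pair $e\in E$ differ exactly on $S_e\times T_F$. If $e\in F$, this set belongs to $\mathcal S$. If $e\notin F$, then every member $S_{e'}\times T_{F'}$ of $\mathcal S$ has $e'\ne e$ or $F'\ne F$, and so contains at most a $\beta$ fraction of $S_e\times T_F$. By Lemma 4.1, the distance between the two images is

$$K\,(L|S_e|)^{1/p}\ \text{ if } e\in F,\qquad\text{and}\qquad(L|S_e|)^{1/p}\ \text{ if } e\notin F. \tag{4}$$

Now let $n\ge d$ and $n'=\lfloor n/|Z|\rfloor\ge n/(2|Z|)$. For arbitrary $F_1,\dots,F_{n'}\subset E$, place the label $(i,z)\in[n']\times Z$ at $z\otimes\mathbf 1_{T_{F_i}}+2i\,\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. Place the remaining labels at $-\mathbf e_1,-2\mathbf e_1,\dots$. These are $n$ distinct integer points with $\ell_1$-diameter at most $4n$. Their spread in $Y$ is thus at most $4Kn$, which is at most $n^2$ once $d_0\ge4K$.

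By (4), a sketch with distortion $D<K$ determines all of $F_1,\dots,F_{n'}$. Therefore

$$b_D(Y,n)\ge n'|E|\ge n2^{h-1}\ge n\,d^{1/C'}/4 .$$

This is at least $nd^\delta$ for $\delta=1/(2C')$ and large $d$. ∎

Each copy of $Z$ above spans a subspace of dimension only $O(\log d)$. So the hardness comes from the many different subspaces of $Y$, and a low-dimensional span does not by itself yield a short sketch.

*Proof of Theorem 2.2.* Let $Y$ be the $\ell_2$-sum, over all $d\ge d_0$, of the spaces given by Theorem 2.1 for $p=2$, $q=3$ and the given $K$. The summand with $d=n$ gives the lower bound. For $D>K$, sketch the Euclidean distances with distortion $D/K$ using (1), and multiply the estimates by $K$. ∎

*Proof of Theorem 2.3.* For integers $1\le j\le i$, let $Y_{i,j}$ be the space given by Theorem 2.1 for

$$d=2^i,\qquad p=2,\qquad q=2+1/j,\qquad K=j+1 .$$

If $2^i$ is below the corresponding $d_0$, use the Euclidean norm instead. Let $X$ be the $\ell_2$-sum of these spaces, with coordinates ordered by increasing $i$.

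The space $X$ is $2$-convex with constant $1$, since every summand is. Fix $q>2$. The summands with $2+1/j\le q$ are $q$-concave with constant $1$. The others are within a factor $j+1\le1+1/(q-2)$ of the Euclidean norm, so they are $q$-concave with that constant. By Minkowski's inequality, an $\ell_2$-sum preserves a common bound on the $q$-concavity constants. Hence $X$ is $q$-concave, and it has type $2$ and cotype $q$.

For $q=3$ the constant is $1$. So for $u,v$ in the unit ball of $X$,

$$\Big(\big\|\tfrac{u+v}2\big\|^3+\big\|\tfrac{u-v}2\big\|^3\Big)^{1/3}\le\Big\|\big(\big|\tfrac{u+v}2\big|^2+\big|\tfrac{u-v}2\big|^2\big)^{1/2}\Big\|=\Big\|\big(\tfrac{|u|^2+|v|^2}2\big)^{1/2}\Big\|\le1 ,$$

and $X$ is uniformly convex.

Given $D$, put $j=\lceil D\rceil$ and $i=\lceil\frac12\log d\rceil$. The summands with first index at most $i$ occupy at most $i2^{i+1}$ coordinates. So for large $d$, the space $X_d$ contains $Y_{i,j}$, whose dimension is between $\sqrt d$ and $d$. Theorem 2.1 now gives the lower bound, with half the exponent. ∎

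*Proof of Corollary 2.4.* A space of type $2$ and cotype $2$ is isomorphic to a Hilbert space [Kwa72], so (1) gives the first item. If $q>2$, use Theorem 2.3.

If $p<q=2$, we may assume $p>1$. Repeat the last construction with the exponents $(p,2)$ in every summand. By Minkowski's inequality, the sum is $p$-convex and $2$-concave, so it has type $p$ and cotype $2$. The lower bound follows as before. ∎

## Appendix A: Evaluation Codes

Here we prove Lemma 3.1. We build an unramified cover of affine $(m-1)$-space in which the origin splits completely, show that it carries many functions of small degree, and restrict them to a line through the origin.

We use standard facts about finite étale algebras over a polynomial ring [Mil80, Ch. I]. Such an algebra is a finite product of normal domains, its trace form is perfect, and it remains étale under base change. Intermediate covers of a Galois étale cover are étale.

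**Notation.** Let $Q=2^m$ and $\mathcal O=\mathbb F[g_1,\dots,g_{m-1}]$, and let $L_0$ be the fraction field of $\mathcal O$. Give $g_i$ the degree $2^i-1$, and put

$$\Sigma=\sum_{i=1}^{m-1}\deg g_i=Q-1-m .$$

The function $-\deg$ is a valuation on $L_0$. Fix an extension of it to an algebraic closure $\overline{L_0}$.

Let $A$ be a finite étale algebra over $\mathbb F[g_i,\dots,g_{m-1}]$. The *conjugates* of $f\in A$ are its images under the homomorphisms $A\to\overline{L_0}$ over this ring. Let $A_a$ be the set of $f$ whose conjugates all have degree at most $a$. Equivalently, the characteristic polynomial $T^n+c_1T^{n-1}+\dots+c_n$ of $f$ satisfies $\deg c_s\le sa$ for all $s$.

The first description shows that $A_a$ is a subspace, that $1\in A_0$, and that $A_aA_{a'}\subset A_{a+a'}$. The second shows that $A_a$ is finite, and is zero for $a<0$.

### A.1 The Cover

Consider the additive polynomial

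$$\psi(T)=T+g_1T^2+g_2T^4+\dots+g_{m-1}T^{Q/2}+T^Q .$$

Its $j$-th iterate $\psi^j$ is monic and has derivative $1$. Its roots therefore form an $\mathbb F_2$-vector space $U_j$ of size $Q^j$. The ring $\mathcal O[U_j]$ is finite étale over $\mathcal O$, being a factor of a tensor power of $\mathcal O[T]/(\psi^j)$. It is thus the integral closure of $\mathcal O$ in the Galois extension $L_j=L_0(U_j)$.

Let $\mathfrak m=(g_1,\dots,g_{m-1})$, and take any prime of $\mathcal O[U_j]$ above $\mathfrak m$. Modulo this prime, the roots remain distinct and satisfy $u^Q\equiv u+\psi(u)$. So its Frobenius automorphism acts on $U_j$ by

$$\varphi(u)=u+\psi(u).$$

This does not depend on the prime, so $\varphi$ is central in the Galois group. Since $(1+\psi)^{2^s}=1+\psi^{2^s}$, the order of $\varphi$ is the least power of two that is at least $j$.

Let $L_j'$ be the fixed field of $\varphi$. It is Galois over $L_0$, say of degree $\Delta$. Let $M$ be the integral closure of $\mathcal O$ in $L'_j$. Then $M$ is finite étale over $\mathcal O$ and contains $U_1$. Since every Frobenius automorphism above $\mathfrak m$ fixes $M$,

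$$M/\mathfrak mM\cong\mathbb F^\Delta. \tag{5}$$

**Claim A.1.** *Let $e=(Q/2)^j$ and $U^\circ=\{u\in U_j:\deg u\le-1\}$.*

1. *$U^\circ$ is a subgroup of order $e$, and its nonzero elements have degree exactly $-1$.*
2. *Some $x\in U_j$ has degree $-1+(Q-1)/e$ and satisfies $U_j=U^\circ\oplus\langle x,\psi(x),\dots,\psi^{j-1}(x)\rangle$. The elements of $U_j$ with the same degree as $x$ are exactly those of $x+U^\circ$.*
3. *Every element of $U_1$ has degree less than $1$.*

*The same holds if $g_1,\dots,g_{m-2}$ are set to zero in $\psi$.*

*Proof.* Write $\lambda(u)=1+\deg u$ and $\lambda^*=(Q-1)/(Q/2)$. The terms of $\psi(u)$ have $\lambda$-values

$$\lambda(u),\ \ 2\lambda(u),\ \ \dots,\ \ \tfrac Q2\lambda(u),\ \ Q\lambda(u)-(Q-1).$$

If $u\ne0$ and $\lambda(u)<0$, the first term dominates. Then $\lambda(\psi(u))=\lambda(u)$, and so $u\notin U_j$. Also, $\lambda(u)\le0$ implies $\lambda(\psi(u))\le0$.

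The Newton polygon of $\psi(T)-y$ gives two more facts.

- If $\lambda(y)\le0$, including the case $y=0$, then exactly $Q/2$ roots have $\lambda\le0$, and the others have $\lambda=\lambda^*<2$.
- If $0<\lambda(y)\le\lambda^*$, then some root has $\lambda=\lambda(y)/(Q/2)$.

The first fact proves items 1 and 3. Using both facts, choose $x_1,\dots,x_j$ with $\psi(x_1)=0$, $\psi(x_{s+1})=x_s$ and $\lambda(x_s)=(Q-1)/(Q/2)^s$. These values are positive and distinct, so the $x_s$ are linearly independent modulo $U^\circ$. As $2^je=|U_j|$, they span a complement of $U^\circ$. Item 2 follows with $x=x_j$, which has the smallest degree among them.

The terms involving $g_1,\dots,g_{m-2}$ played no role in the argument. ∎

### A.2 Functions of Small Degree

Functions of large degree are plentiful. We convert them into functions of small degree with the Cartier operator, a standard way of producing sections in positive characteristic.

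Let $R$ be a power of two, and let $F$ be a finite separable extension of $L_0$. The monomials $g^\alpha$, for $\alpha\in\{0,\dots,R-1\}^{m-1}$, form a basis of $F$ over its subfield of $R$-th powers. So each $f\in F$ has a unique expansion

$$f=\sum_\alpha g^\alpha f_\alpha^R,\qquad f_\alpha\in F. \tag{6}$$

Define $\mathcal C(f)=f_{(R-1,\dots,R-1)}$. This map is additive and nonzero, satisfies $\mathcal C(y^Rf)=y\,\mathcal C(f)$, and maps $\mathcal O$ into $\mathcal O$. By the uniqueness of (6), it commutes with field embeddings over $L_0$, and hence with traces.

**Lemma A.2.** *$\mathcal C$ maps $M_a$ into $M_{a'}$, where $a'=(a+\Sigma)/R+m$.*

*Proof.* For $f,y\in M$ we have $\operatorname{Tr}(y\,\mathcal Cf)=\mathcal C\operatorname{Tr}(y^Rf)\in\mathcal O$, where the trace is from $L'_j$ to $L_0$. The trace form of $M$ is perfect, so $\mathcal Cf\in M$. Since $\mathcal C$ commutes with conjugation, it remains to prove

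$$\deg\mathcal Cf\le(\deg f+\Sigma)/R+m\qquad\text{for all } f\in L_j. \tag{7}$$

Let $I\subset\operatorname{Gal}(L_j/L_0)$ be the inertia group of our fixed valuation, and let $F$ be its fixed field. The nonzero elements of $F$ have integer degrees, and the residue field of $F$ is separable over that of $L_0$ [Neu99, Ch. II, §9]. The latter is the rational function field in the residues $\bar g_i$ of $g_i/g_1^{2^i-1}$, for $2\le i\le m-1$.

*The bound on $F$.* Let $0\neq f\in F$, and let $\mu$ be the largest degree of a term in (6). Every term of degree $\mu$ has $\deg g^\alpha\equiv\mu\pmod R$. Since $\deg g_1=1$, these terms have distinct tuples $(\alpha_2,\dots,\alpha_{m-1})$.

After division by $g_1^\mu$, the residue of such a term is $\bar g_2^{\alpha_2}\cdots\bar g_{m-1}^{\alpha_{m-1}}$ times a nonzero $R$-th power. By separability, these monomials are linearly independent over the $R$-th powers in the residue field of $F$. So the terms do not cancel, and $\deg f=\mu$. In particular $(R-1)\Sigma+R\deg\mathcal Cf\le\deg f$, that is,

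$$\deg\mathcal Cf\le(\deg f+\Sigma)/R-\Sigma\qquad\text{for all } f\in F. \tag{8}$$

*From $F$ to $L_j$.* An element $\iota\in I$ preserves degrees and acts trivially on residues. For $u\in U^\circ$, applying this to $g_1u$ gives $\deg(\iota u-u)<-1$, and so $\iota u=u$ by Claim A.1. Thus $U^\circ\subset F$. By the same claim, $L_j=F(x)$, and the conjugates of $x$ over $F$ lie in $x+U^\circ$.

Let $\chi$ be the minimal polynomial of $x$ over $F$, with $e'\le e$ roots, and write $\chi(T)/(T-x)=\sum_{i<e'}c_iT^i$. All the roots have the same degree as $x$, and their nonzero differences have degree $-1$. Hence

$$\deg c_i\le(e'-1-i)\deg x,\qquad\deg\chi'(x)=-(e'-1).$$

By Euler's formula, the elements $c_i/\chi'(x)$ form the basis dual to $1,x,\dots,x^{e'-1}$ under the trace. So for $f\in L_j$,

$$\mathcal Cf=\sum_{i<e'}\operatorname{Tr}_{L_j/F}(x^i\,\mathcal Cf)\,\frac{c_i}{\chi'(x)}=\sum_{i<e'}\mathcal C\big(\operatorname{Tr}_{L_j/F}(x^{iR}f)\big)\,\frac{c_i}{\chi'(x)} .$$

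This trace is a sum over $I$, so it does not increase degrees. By (8), every summand has degree at most

$$(\deg f+\Sigma)/R-\Sigma+(e'-1)(1+\deg x).$$

The last term is less than $Q-1=\Sigma+m$, which proves (7). ∎

The additive loss $m$ in Lemma A.2 does not depend on $j$. This is what makes the next bound uniform. Recall that $k=2m+2$.

**Lemma A.3.** *$\dim M_k\ge\Delta/(2mQ)^{m-1}$.*

*Proof.* Choose a basis of $L_j'$ over $L_0$ inside $M$. It lies in $M_{a_0}$ for some $a_0$. Let $R\ge\max\{2a_0,\Sigma\}$ be a power of two. Multiplying the basis by the monomials in $g_1,\dots,g_{m-1}$ with all exponents at most $R/(2mQ)$ gives

$$\dim M_R\ge\Delta\,\big(R/(2mQ)\big)^{m-1}.$$

Let $u_1,\dots,u_m$ be a basis of $U_1$ over $\mathbb F_2$. By Claim A.1(3), these elements lie in $M_1$. Since $\psi(T)=\prod_{u\in U_1}(T-u)$, each $g_i$ is a polynomial in them. Hence the monomials in $u_1,\dots,u_m$ with exponents below $R$ span $L_j'$ over its $R$-th powers. Select a basis $\mathcal B$ from among these monomials. Then $|\mathcal B|=R^{m-1}$ and $\mathcal B\subset M_{mR}$.

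By Lemma A.2, the additive map $f\mapsto(\mathcal C(bf))_{b\in\mathcal B}$ sends $M_R$ into $(M_k)^{\mathcal B}$. If $f$ is in its kernel, then $\mathcal C(yf)=0$ for all $y\in L_j'$, which forces $f=0$. Comparing cardinalities gives $\dim M_R\le R^{m-1}\dim M_k$, and the lemma follows. ∎

### A.3 Restricting to a Line

Let $A^{(i)}=M/(g_1,\dots,g_{i-1})M$. It is finite étale of rank $\Delta$ over $\mathbb F[g_i,\dots,g_{m-1}]$.

For $i\le m-2$, reduction modulo $g_i$ maps $A^{(i)}_a$ into $A^{(i+1)}_a$, as one sees from characteristic polynomials. An element of the kernel has the form $g_if$, and its conjugates show that $f\in A^{(i)}_{a-1}$. Thus

$$\dim A^{(i)}_a\le\dim A^{(i+1)}_a+\dim A^{(i)}_{a-1},\qquad\text{and so}\qquad\dim A^{(i)}_k\le(k+1)\dim A_k^{(i+1)}.$$

By Lemma A.3, $\dim A_k^{(m-1)}\ge c\Delta$, where $c=(2mQ(k+1))^{-m}$.

Write $g=g_{m-1}$. The algebra $A^{(m-1)}$ is a product of domains, one for each prime of $M$ above $\mathfrak p=(g_1,\dots,g_{m-2})$. The Galois group permutes these primes transitively, so the factors are isomorphic over $\mathbb F[g]$. Let $B$ be one factor, and let $N=N_j$ be its rank over $\mathbb F[g]$. Then

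$$\dim B_k\ge cN .$$

By (5), $B/gB\cong\mathbb F^N$. Let $\mathcal P$ consist of the $N$ resulting homomorphisms $B\to\mathbb F$.

**Counting zeros.** Suppose $0\ne f\in B_a$ vanishes at $z$ points of $\mathcal P$. Multiplication by $f$ on the free $\mathbb F[g]$-module $B$ has a nonzero determinant, of weighted degree at most $aN$. Modulo $g$ this map has corank $z$, so $g^z$ divides the determinant. Hence $z(2^{m-1}-1)\le aN$, which is property 2 of Lemma 3.1.

**Choosing the level.** The number $N_j$ is the residue degree of $\mathfrak p$ in $L_j'$. We show that it tends to infinity, and grows by a bounded factor at each step.

The residue field of a prime of $\mathcal O[U_j]$ above $\mathfrak p$ is the splitting field over $\mathbb F(g)$ of the $j$-th iterate of $T+gT^{Q/2}+T^Q$. By Claim A.1, it contains an element whose degree has denominator $(Q/2)^j$. So its dimension over $\mathbb F(g)$ is at least $(Q/2)^j$. Since $[L_j:L_j']<2j$, we get $N_j\ge(Q/2)^j/(2j)\to\infty$.

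An automorphism $\iota$ of $L_{j+1}$ over $L_j$ is determined by the additive map $u\mapsto\iota u-u$ from $U_{j+1}/U_j$ to $U_1$. Both groups have dimension $m$ over $\mathbb F_2$, so $[L_{j+1}:L_j]\le Q^m$. We have $L_j'\subset L_{j+1}'$, and the order of $\varphi$ does not decrease with $j$. Hence $[L_{j+1}':L_j']\le Q^m$, and so $N_{j+1}\le Q^mN_j$.

Given $h$, take the least $j$ with $cN_j\ge h$. Then $\dim B_k\ge h$, and $N_j\le\max\{N_1,\,Q^mh/c\}\le C_mh$ for a suitable $C_m$. This proves Lemma 3.1. ∎
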